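\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\beps}{\bar\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the dimension-free complexity of Bidirectional SDDP
for strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dimension-free iteration bound of Barros and
Guigues for Bidirectional Stochastic Dual Dynamic Programming (BSDDP) with
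strongly convex costs. Both the bound in expectation and the tail bound are
obtained with their original constants. The proof replays each sampled scenario
with the models that were available before it was drawn. Two elementary
estimates on this replay show that, on average and up to a small additive term,
an error measure contracts between successive draws of a scenario. The same
inequality shows that the expected number of iterations needed to reach accuracy
$\beps$ is polynomial in $1/\beps$ for a fixed number of stages, whereas the
original bound is exponential in a power of $1/\beps$.
\end{abstract}

\noindent{\bf Keywords:} SDDP, strong convexity, iteration complexity,
multistage stochastic optimization.

\medskip
\noindent{\bf AMS subject classifications:} 90C15, 90C25, 90C39.

\section{Introduction}

In this paper, we simplify the complexity analysis of \emph{Bidirectional
Stochastic Dual Dynamic Programming} (BSDDP), a method proposed by Barros and
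Guigues \cite{BG} for $T$-stage stochastic programs with strongly convex costs.
The method keeps the trial points computed along each scenario, builds cuts at
these points when the scenario comes up again, and returns an average of
first-stage decisions.

SDDP is due to Pereira and Pinto \cite{PP}, who added sampling to nested
decomposition \cite{Birge}. The iteration bounds for SDDP and related methods in
\cite{Lan,ZS,FL} grow exponentially with the dimension of a continuous state. So
does the recent bound of Lecl\`ere \cite{Lec}, which is polynomial in $T$. For
deterministic strongly convex problems, the dimension was removed by Barros,
Guigues, Liang and Monteiro \cite{BGLM}, building on work on bundle methods
\cite{LM}. The stochastic counterpart is the main theorem of \cite{BG}, and the
proof given there is the only one we know.

More precisely, let $N$ be the number of scenarios and $p$ the smallest
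probability of a scenario. Let $M_t$, $\mu_t$ and $D_t$ be the Lipschitz
constant, the strong convexity constant and the diameter attached to the decision
of stage $t$. Theorem 4.13 of \cite{BG} states that the first iteration $K$ with
first-stage gap at most $\beps$ satisfies
\begin{equation}\label{main}
\E[K]\le\sum_{i=1}^{R}\frac1{p^i},\qquad
\Prob(K>n)\le(1-p^R)^{\lfloor n/R\rfloor}\quad(n\ge1),
\end{equation}
where
\begin{equation}\label{defP}
R=PN+1,\qquad
P=\left\lceil\left(1+\Big[\frac{40}{\beps}\sum_{t=1}^{T-1}
\frac{M_t^2}{\mu_t}\Big]^{2^{T-1}-1}\right)
\log\Big(\frac4{\beps}\sum_{t=1}^{T-1}M_tD_t\Big)\right\rceil .
\end{equation}
The proof in \cite{BG} is a chain of eleven lemmas. It derives coupled error
recursions, closes them on the event that the sampled error is at least its mean
at every stage, and then estimates the probability of this event.

We derive \eqref{main} from a single drift inequality, \eqref{drift} below, which
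needs no such event. It comes from two independent facts: strong convexity bounds
the movement between two forward passes along a scenario (Lemma~\ref{lem:move}),
and the cuts bound the expected error by the expected movement
(Lemma~\ref{lem:gap}). Both treat all stages alike, and neither involves the
averaging step. This route has two further benefits:
\begin{itemize}
\item[(i)] it accounts for the dependence of the models of BSDDP on the scenario
along which they are used, which the probability estimate in \cite{BG} overlooks
(Remark~\ref{rem:dep});
\item[(ii)] for a fixed problem it gives $\E[K]=O(\beps^{\,-2^{T-1}})$, still with
no dependence on the dimension (Corollary~\ref{cor:poly}).
\end{itemize}

Several ingredients are borrowed, although everything is proved here. The
one-stage estimate \eqref{onestage} sharpens an inequality of \cite{BGLM,BG}. The
doubly exponential weights, the use of a weighted sum of errors, and the
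pigeonhole argument on a run of $R$ iterations follow \cite{BG}. Telescoping
errors in expectation along a greedy trajectory is the idea of Efroni, Merlis,
Ghavamzadeh and Mannor \cite[Lemma 2]{EMGM}, which Lecl\`ere \cite{Lec} brought to
SDDP and combined with a bounded potential. The waiting time for a run is bounded
by the gambling argument of Li \cite{Li}.

Section~\ref{sec:pb} sets up the problem, Section~\ref{sec:alg} recalls BSDDP, and
Section~\ref{sec:analysis} contains the proof. All norms are Euclidean.

\section{Problem formulation}\label{sec:pb}

We work in the setting of \cite{BG}, with $T\ge2$ stages.

\subsection{Costs and assumptions}

\begin{definition}
A convex function $G:\R^m\times\R^n\to\R$ belongs to $\mathcal F(M,\mu)$ if
$G(\cdot,x)$ is $\mu$-strongly convex for all $x$ and $G(u,\cdot)$ is
$M$-Lipschitz for all $u$.
\end{definition}

With positive constants $M_t$ and $\mu_t$, the assumptions are the following.
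\begin{itemize}
\item[(A1)] Each $X_t\subset\R^{n_t}$ is nonempty, convex and compact, with
diameter $D_t$.
\item[(A2)] The random variables $\xi_2,\dots,\xi_T$ are independent, and the
support $\Xi_t$ of $\xi_t$ has $N_t<\infty$ points.
\item[(A3)] $F_1$ is $\mu_1$-strongly convex and $M_1$-Lipschitz on $X_1$, and
$F_t(\cdot,\cdot\,;\omega)\in\mathcal F(M_{t-1},\mu_t)$ for $2\le t\le T$ and
$\omega\in\Xi_t$.
\end{itemize}
A \emph{scenario} is a point of $\Xi_2\times\dots\times\Xi_T$. There are
$N=\prod_{t=2}^TN_t$ scenarios, each of probability at least
$p=\prod_{t=2}^T\min_{\omega\in\Xi_t}\Prob(\xi_t=\omega)$.

\subsection{Dynamic programming equations}

To treat the first stage like the others, we introduce a fixed dummy state $x_0$
and a constant $\xi_1$, and put $F_1(u,x_0;\xi_1)=F_1(u)$ and $M_0=0$. The
cost-to-go functions are given by $\Q_T\equiv0$ and, for $t=T,\dots,1$,
\begin{equation}\label{dp}
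\fQ_{t-1}(x;\omega)=\min_{u\in X_t}F_t(u,x;\omega)+\Q_t(u),\qquad
\Q_{t-1}(x)=\E[\fQ_{t-1}(x;\xi_t)].
\end{equation}
The goal is to minimize $F_1+\Q_1$ over $X_1$.

\section{BSDDP for strongly convex problems with $T$ stages}\label{sec:alg}

Iteration $k$ uses models $\Gamma^k=(\Gamma_1^k,\dots,\Gamma_T^k)$ of the
cost-to-go functions, with $\Gamma_T^k\equiv0$. They define
\begin{equation}\label{model}
V_{t-1}^k(x;\omega)=\min_{u\in X_t}F_t(u,x;\omega)+\Gamma_t^k(u),\qquad
\V_{t-1}^k(x)=\E[V_{t-1}^k(x;\xi_t)].
\end{equation}
In particular, $\V_0^k=\min_{X_1}(F_1+\Gamma_1^k)$.

\medskip
\noindent\rule{\textwidth}{1pt}

\noindent{\bf Algorithm BSDDP \cite{BG}.}

\noindent\rule[0.5ex]{\textwidth}{1pt}

\noindent{\bf Input.} A parameter $\tau\in(0,1)$ and convex $M_t$-Lipschitz
functions $\Gamma_t^0\le\Q_t$ for $t<T$. For $k=1,2,\dots$, perform the following
steps.

\smallskip
\noindent{\bf Step 1. Sampling.} Draw a scenario
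$\zeta^k=(\xi_2^k,\dots,\xi_T^k)$, independently of the past. Let $\ell(k)$ be the
largest $j<k$ with $\zeta^j=\zeta^k$, or $\ell(k)=k$ if there is no such $j$.

\smallskip
\noindent{\bf Step 2. Backward pass.} If $\ell(k)=k$, put
$\Gamma^k=\Gamma^{k-1}$. Otherwise, for $t=T-1,\dots,1$, pick subgradients
$s_t(\omega)$ of $V_t^k(\cdot\,;\omega)$ at $x_t^{\ell(k)}$ for
$\omega\in\Xi_{t+1}$, and put
\[
\Gamma_t^k=\max\Big\{\Gamma_t^{k-1},\ \V_t^k\big(x_t^{\ell(k)}\big)
+\big\langle\E[s_t(\xi_{t+1})],\,\cdot-x_t^{\ell(k)}\big\rangle\Big\}.
\]

\noindent{\bf Step 3. Forward pass.} Starting from $x_0$, for $t=1,\dots,T$, let
$x_t^k$ be the minimizer of $F_t(\cdot,x_{t-1}^k;\xi_t^k)+\Gamma_t^k$ over $X_t$.

\smallskip
\noindent{\bf Step 4. Averaging.} Put $y_1^k=x_1^k$ if $\ell(k)=k$, and
$y_1^k=(1-\tau)x_1^k+\tau y_1^{\ell(k)}$ otherwise.

\noindent\rule{\textwidth}{1pt}
\medskip

In \cite{BG}, Steps 1 and 2 are counted as part of iteration $k-1$, which produces
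the same sequences. A nonzero initial model is also allowed there at stage $T$. It
is reset to zero before any cut is built, so it affects only the decisions
$x_T^k$, which are never used. Subgradients are picked by any fixed rule, so that
everything computed in iteration $k$ is a function of $\zeta^1,\dots,\zeta^k$.

The first-stage gap and the iteration count are
\[
e_0^k=(F_1+\Q_1)(y_1^k)-\V_0^k,\qquad K=\inf\{k\ge1:\ e_0^k\le\beps\}.
\]

\begin{remark}\label{rem:basic}
The minima in \eqref{dp} and \eqref{model} are convex and $M_{t-1}$-Lipschitz in
$x$, and monotone in the function added to $F_t$ (Lemma~\ref{lem:app} in the
Appendix). By induction, each cut at stage $t$ is therefore $M_t$-Lipschitz and
lies below $\V_t^k\le\Q_t$. Hence, for $1\le t<T$, the functions $\Q_t$, $\V_t^k$
and $\Gamma_t^k$ are convex and $M_t$-Lipschitz, and \emph{the difference of any
two of them is $2M_t$-Lipschitz}. Moreover, $\Gamma_t^k$ and $\V_t^k$ are
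nondecreasing in $k$ and bounded by $\Q_t$, and Step 2 gives
\begin{equation}\label{tight}
\Gamma_t^k\big(x_t^{\ell(k)}\big)\ge\V_t^k\big(x_t^{\ell(k)}\big)
\qquad\text{if }\ell(k)<k.
\end{equation}
\end{remark}

\section{Complexity analysis of BSDDP}\label{sec:analysis}

We use the parameters of \cite[Lemma 4.10]{BG}:
\begin{equation}\label{param}
\varepsilon=\frac{\beps}{40\sum_{t=1}^{T-1}M_t^2/\mu_t}<\frac12,\qquad
\delta=\varepsilon^{2^{T-1}-1},\qquad \tau=\frac1{1+\delta},\qquad
c=2\sum_{t=1}^{T-1}M_tD_t .
\end{equation}
The weights $A_t=\frac12\varepsilon^{1-2^{T-t}}$, $1\le t\le T$, satisfy
\begin{equation}\label{weights}
A_1=\frac1{2\delta},\qquad A_T=\frac12,\qquad
2A_{t+1}^2=\varepsilon A_t,\qquad 2A_{t+1}\le A_t .
\end{equation}

For any scenario $\zeta=(\omega_2,\dots,\omega_T)$, let
$z_1^j(\zeta),\dots,z_T^j(\zeta)$ be the decisions of a forward pass along $\zeta$
with the models $\Gamma^j$, and put $z_0^j=x_0$ and $\omega_1=\xi_1$. The algorithm
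computes only $x_t^j=z_t^j(\zeta^j)$; the other passes are replays that exist only
in the analysis. Omitting the argument $\zeta$, we define the error of the model
and the error of the optimal value at stage $t$ by
\[
g_t^j=(\Q_t-\Gamma_t^j)(z_t^j),\qquad
w_t^j=(\fQ_{t-1}-V_{t-1}^j)(z_{t-1}^j;\omega_t).
\]
Since $\Gamma_t^j\le\Q_t$ and $u=z_t^j$ is feasible in \eqref{dp}, we have
\begin{equation}\label{wg}
0\le w_t^j\le g_t^j .
\end{equation}
For $i\le j$, the \emph{movement} between two passes along $\zeta$ counts the
change in both the decisions and the models:
\[
\rho^{i,j}=\sum_{t=1}^{T-1}\rho_t^{i,j},\qquad
\rho_t^{i,j}=2M_t\|z_t^j-z_t^i\|+(\Gamma_t^j-\Gamma_t^i)(z_t^j).
\]
Both terms of $\rho_t^{i,j}$ are nonnegative.

The first lemma says that a large movement forces the errors to drop. It is the
only estimate that uses strong convexity, and it holds wherever the cuts are
placed.

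\begin{lemma}\label{lem:move}
For every scenario and all $i\le j$,
\[
\rho^{i,j}\le\sum_{t=1}^{T-1}A_t(w_t^i-w_t^j)+\frac{\beps}{10}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_t=\|z_t^j-z_t^i\|$, $\gamma_t=(\Gamma_t^j-\Gamma_t^i)(z_t^j)$ and
$\rho_t=2M_t\Delta_t+\gamma_t$, with $\rho_0=0$. Fix $1\le t<T$, and let
$v^i=V_{t-1}^i(z_{t-1}^i;\omega_t)$ and $v^j=V_{t-1}^j(z_{t-1}^j;\omega_t)$. Since
$z_t^i$ minimizes a $\mu_t$-strongly convex function over $X_t$,
\[
v^i+\frac{\mu_t}2\Delta_t^2
\le F_t(z_t^j,z_{t-1}^i;\omega_t)+\Gamma_t^i(z_t^j)
\le v^j-\gamma_t+M_{t-1}\Delta_{t-1}.
\]
Lipschitz continuity of $\fQ_{t-1}(\cdot\,;\omega_t)$ gives
$v^j-v^i\le w_t^i-w_t^j+M_{t-1}\Delta_{t-1}$. Thus
\begin{equation}\label{onestage}
\gamma_t+\frac{\mu_t}2\Delta_t^2\le w_t^i-w_t^j+\rho_{t-1}.
\end{equation}
By \eqref{weights} and the inequality of arithmetic and geometric means,
\[
2A_{t+1}\rho_t
\le A_t\Big(\gamma_t+\frac{\mu_t}2\Delta_t^2\Big)+\frac{4\varepsilon M_t^2}{\mu_t}
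\stackrel{\eqref{onestage}}{\le}
A_t\rho_{t-1}+A_t(w_t^i-w_t^j)+\frac{4\varepsilon M_t^2}{\mu_t}.
\]
Sum over $t$ and move the terms $A_t\rho_{t-1}$ to the left. The coefficient of
$\rho_t$ is then $A_{t+1}\ge1$ for $t<T-1$, and $2A_T=1$ for $t=T-1$. The terms
$4\varepsilon M_t^2/\mu_t$ add up to $\beps/10$.
\end{proof}

Conversely, the cuts make the errors small when the movement is small. To see
this, we insert between the passes $\ell(k)$ and $k$ a replay of $\zeta^k$ with
the models $\Gamma^{k-1}$, which do not depend on $\zeta^k$. Let $\E_k$ denote
expectation over $\zeta^k$ with $\zeta^1,\dots,\zeta^{k-1}$ fixed.

\begin{lemma}\label{lem:gap}
Suppose that every scenario occurs among $\zeta^1,\dots,\zeta^{k-1}$. Then, with
all passes taken along $\zeta^k$,
\[
\E_k[g_t^k]\le\E_k\big[\rho^{\ell(k),k-1}+\rho^{k-1,k}\big],\qquad 1\le t<T.
\]
\end{lemma}

\begin{proof}
Put $\ell=\ell(k)$ and $m=k-1$, so that $\ell\le m$. Because $\Q_t-\Gamma_t^k$ and
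$\Gamma_t^k-\Gamma_t^m$ are $2M_t$-Lipschitz, both $g_t^k$ and $g_t^m$ are at most
$(\Q_t-\Gamma_t^k)(z_t^m)+\rho_t^{m,k}$. The $2M_t$-Lipschitz function
$\V_t^m-\Gamma_t^k$ is nonpositive at $z_t^\ell=x_t^\ell$, by \eqref{tight} and
$\V_t^m\le\V_t^k$, so its value at $z_t^m$ is at most $\rho_t^{\ell,m}$. Hence
\begin{equation}\label{step}
\max\{g_t^k,g_t^m\}\le(\Q_t-\V_t^m)(z_t^m)+\rho_t^{\ell,m}+\rho_t^{m,k}.
\end{equation}
Under $\E_k$ the models $\Gamma^m$ are fixed, and $z_t^m$ depends only on
$\xi_2^k,\dots,\xi_t^k$. Averaging over the independent variable $\xi_{t+1}^k$
therefore gives
\begin{equation}\label{indep}
\E_k\big[(\Q_t-\V_t^m)(z_t^m)\big]=\E_k[w_{t+1}^m]
\stackrel{\eqref{wg}}{\le}\E_k[g_{t+1}^m].
\end{equation}
Apply \eqref{step} and \eqref{indep} at stages $t,\dots,T-1$ in turn, and use
$g_T^m=0$.
\end{proof}

We now combine the errors of iteration $k$ into one weighted average:
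\[
r^k=\theta_1e_0^k+\sum_{t=2}^{T-1}\theta_tw_t^k(\zeta^k),\qquad
\theta_t=\delta A_t\ \ (t\ge2),\qquad \theta_1=1-\sum_{t=2}^{T-1}\theta_t .
\]
Since $A_T\le A_{T-1}/2$, and $A_{t+1}\le A_t/4$ for $t\le T-2$, backward induction
gives $\sum_{s=t+1}^TA_s\le A_t/2$. Taking $t=1$, we find
\begin{equation}\label{theta}
\theta_1\ge\frac34+\frac\delta2,\qquad\text{and also}\qquad
r^k\ge\theta_1e_0^k\ge0 .
\end{equation}
The two lemmas above yield the drift inequality.

\begin{lemma}\label{lem:drift}
If every scenario occurs among $\zeta^1,\dots,\zeta^{k-1}$, then
\begin{equation}\label{drift}
\E_k\big[r^k-\tau r^{\ell(k)}\big]\le(1-\tau)\frac{\beps}5 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=\ell(k)$ and take all passes along $\zeta^k=\zeta^\ell$. Note that
$w_1^\ell-w_1^k=\V_0^k-\V_0^\ell\ge0$ and $g_1^k=(F_1+\Q_1)(x_1^k)-\V_0^k$.
Convexity of $F_1+\Q_1$ and \eqref{wg} give, respectively,
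\[
e_0^k-\tau e_0^\ell\le(1-\tau)g_1^k-\tau(w_1^\ell-w_1^k),\qquad
w_t^k-\tau w_t^\ell\le(1-\tau)g_t^k-\tau(w_t^\ell-w_t^k).
\]
We have $\tau\theta_1\ge(1-\tau)A_1$, and $\tau\theta_t=(1-\tau)A_t$ for $t\ge2$.
Consequently,
\begin{align*}
\frac{r^k-\tau r^\ell}{1-\tau}
&\le\sum_{t=1}^{T-1}\theta_tg_t^k-\sum_{t=1}^{T-1}A_t(w_t^\ell-w_t^k)\\
&\le\sum_{t=1}^{T-1}\theta_tg_t^k-\rho^{\ell,k-1}-\rho^{k-1,k}+\frac{\beps}5,
\end{align*}
by Lemma~\ref{lem:move} for the pairs $(\ell,k-1)$ and $(k-1,k)$. The $\theta_t$
are positive and sum to one, so Lemma~\ref{lem:gap} gives \eqref{drift}.
\end{proof}

To start the contraction, we need a bound that does not depend on the initial
models.

\begin{lemma}\label{lem:start}
If $\ell(k)<k$, then $e_0^k\le c$ and $r^k\le c$.
\end{lemma}

\begin{proof}
Let $c_t=2\sum_{s=t}^{T-1}M_sD_s$. If $\Q_{t+1}-\Gamma_{t+1}^k\le c_{t+1}$ on
$X_{t+1}$, as is true for $t=T-1$, then $\Q_t-\V_t^k\le c_{t+1}$. By \eqref{tight}
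and Lipschitz continuity,
\begin{equation}\label{crude}
(\Q_t-\Gamma_t^k)\big(x_t^{\ell(k)}\big)\le c_{t+1},\qquad
\Q_t-\Gamma_t^k\le c_t\ \text{ on }X_t .
\end{equation}
So \eqref{crude} holds for all $1\le t<T$, and $w_t^k\le g_t^k\le c$.

It remains to bound $e_0^k=h(y_1^k)$, where
$h=(F_1+\Gamma_1^k-\V_0^k)+(\Q_1-\Gamma_1^k)$ is convex. The point $y_1^k$ is a
convex combination of $x_1^k$ and of points $x_1^{\ell(j)}$ with $\ell(j)<j\le k$.
We have $h(x_1^k)=g_1^k\le c$. At $x_1^{\ell(j)}$, the first term of $h$ is at most
$2M_1D_1$, because it is $2M_1$-Lipschitz and vanishes at $x_1^k$. The second term
is at most $c_2$, by \eqref{crude} for iteration $j$ and
$\Gamma_1^k\ge\Gamma_1^j$. Hence $e_0^k\le c$.
\end{proof}

We can now prove \cite[Theorem 4.13]{BG}.

\begin{theorem}[Complexity of BSDDP]\label{thm:main}
Assume (A1)--(A3), run BSDDP with the parameters \eqref{param}, and let $P\ge1$
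and $R$ be given by \eqref{defP}. Then
\[
\E[K]\le\sum_{i=1}^{R}\frac1{p^i}\qquad\text{and}\qquad
\Prob(K>n)\le(1-p^R)^{\lfloor n/R\rfloor}\quad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
Call iteration $k$ \emph{good} if $\ell(k)=k$ or
$r^k\le\tau r^{\ell(k)}+(1-\tau)\beps/5$. Whatever the past, some value of
$\zeta^k$ makes $k$ good. Indeed, any scenario not yet drawn does so. If there is
none, then \eqref{drift} applies, and a random variable cannot always exceed its
mean. Thus each iteration is good with conditional probability at least $p$.

Let $L$ be the iteration that completes the first run of $R$ consecutive good
iterations. We claim that $K\le L$. As $R=PN+1$, some scenario has $P+1$ successive
draws $k_0<\dots<k_P$ in this run, and then $\ell(k_i)=k_{i-1}$ for $i\ge1$.
Definition \eqref{defP} reads $P=\lceil(1-\tau)^{-1}\log(2c/\beps)\rceil$, so
$\tau^Pc\le e^{-(1-\tau)P}c\le\beps/2$. Since $r^{k_1}\le c$ by
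Lemma~\ref{lem:start}, and $k_2,\dots,k_P$ are good, \eqref{theta} gives
\[
\theta_1e_0^{k_P}\le r^{k_P}\le\tau^{P-1}c+\frac{\beps}5
\le\Big(\frac{1+\delta}2+\frac15\Big)\beps\le\theta_1\beps .
\]
This proves the claim.

The first $n$ iterations contain $\lfloor n/R\rfloor$ disjoint blocks of length
$R$. Given its past, each block is entirely good with probability at least $p^R$,
which gives the tail bound. For the expectation, put $Y_0=0$, and let
$Y_k=(Y_{k-1}+1)/p$ if $k$ is good and $Y_k=0$ otherwise. Then
$\E_k[Y_k]\ge Y_{k-1}+1$, and $Y_k\le\sum_{i=1}^Rp^{-i}$ for $k\le L$. Optional
stopping gives $\E[\min(L,n)]\le\E[Y_{\min(L,n)}]\le\sum_{i=1}^Rp^{-i}$, and we let
$n\to\infty$.
\end{proof}

The theorem uses \eqref{drift} only to find one good scenario. Summing
\eqref{drift} over the iterations instead avoids waiting for a run.

\begin{corollary}\label{cor:poly}
Under (A1)--(A3) and \eqref{param},
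\[
\E[K]\le\frac{2(1+\log N)}p
+N\left(1+\Big[\frac{40}{\beps}\sum_{t=1}^{T-1}\frac{M_t^2}{\mu_t}
\Big]^{2^{T-1}-1}\right)\frac4{\beps}\sum_{t=1}^{T-1}M_tD_t .
\]
\end{corollary}

\begin{proof}
Let $\sigma$ be the first iteration by which every scenario has been drawn twice.
When $j$ scenarios are missing from a collection, the next draw is one of them with
probability at least $jp$. Completing two collections in succession shows that
$\E[\sigma]\le2\sum_{j=1}^N(jp)^{-1}\le2(1+\log N)/p$.

For $k\ge\sigma$, let $Z_k$ be the sum of the $N$ numbers $r^j$, where $j$ ranges
over the latest draws of the scenarios up to iteration $k$. By
Lemma~\ref{lem:start}, $0\le Z_k\le Nc$. The event $\{\sigma<k\le K\}$ is
determined by $\zeta^1,\dots,\zeta^{k-1}$. On this event $\ell(k)<K$, so
$r^{\ell(k)}>3\beps/4$ by \eqref{theta}, and \eqref{drift} gives
\[
\E_k[Z_k-Z_{k-1}]=\E_k\big[r^k-r^{\ell(k)}\big]
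\le(1-\tau)\Big(\frac15-\frac34\Big)\beps\le-(1-\tau)\frac{\beps}2 .
\]
Summing over $k\le n$ and letting $n\to\infty$, we obtain
$\E[\max(K-\sigma,0)]\le2Nc/((1-\tau)\beps)$, which is the second term of the
bound.
\end{proof}

\begin{remark}\label{rem:dep}
In \cite{BG}, errors are passed from stage $t$ to stage $t+1$ on the event
$w_{t+1}^k(\zeta^k)\ge(\Q_t-\V_t^k)(x_t^k)$. Lemma 4.11 there bounds its
probability by treating $x_t^k$ and $V_t^k$ as independent of $\xi_{t+1}^k$. This
independence is not available in general, because $\Gamma^k$ contains cuts at the
points $x_t^{\ell(k)}$, and $\ell(k)$ depends on all of $\zeta^k$. In
\eqref{indep}, independence is needed only for the models $\Gamma^{k-1}$.
\end{remark}

\begin{remark}
The condition $P\ge1$, that is, $\beps<2c$, is implicit in \cite{BG} and cannot be
dropped. With one scenario and $P=0$, \eqref{main} would say that $K=1$, whereas
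lowering the initial model makes $e_0^1$ arbitrarily large. For $\beps\ge c$,
Lemma~\ref{lem:start} shows that $K\le N+1$ on every sample path.
\end{remark}

\section{Conclusion}

We derived the complexity theorem of \cite{BG} from one drift inequality, obtained
by replaying the sampled scenario with the previous models. The same inequality
gives a dimension-free bound on the expected number of iterations that is
polynomial in $1/\beps$. Our proof does not show whether the exponential dependence
of its degree on $T$, or the factor $N$, is necessary.

\begin{thebibliography}{99}

\bibitem{BG} P.~Barros and V.~Guigues.
Bidirectional SDDP with dimension-free complexity for solving strongly convex
stochastic dynamic programming equations. arXiv:2606.10161, 2026.

\bibitem{BGLM} P.~Barros, V.~Guigues, J.~Liang, and R.~D.~C. Monteiro.
Dimension-free complexity guarantees for dual dynamic programming.
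arXiv:2606.10203, 2026.

\bibitem{Birge} J.~R. Birge.
Decomposition and partitioning methods for multistage stochastic linear programs.
\emph{Operations Research}, 33:989--1007, 1985.

\bibitem{EMGM} Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor.
Tight regret bounds for model-based reinforcement learning with greedy policies.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.
arXiv:1905.11527.

\bibitem{FL} M.~Forcier and V.~Lecl\`ere.
Trajectory following dynamic programming algorithms without finite support
assumptions. \emph{Journal of Convex Analysis}, 30:951--999, 2023.

\bibitem{Lan} G.~Lan.
Complexity of stochastic dual dynamic programming.
\emph{Mathematical Programming}, 191:717--754, 2022, with a correction in the same
journal, 2022.

\bibitem{Lec} V.~Lecl\`ere.
SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{Li} S.-Y.~R. Li.
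A martingale approach to the study of occurrence of sequence patterns in repeated
experiments. \emph{Annals of Probability}, 8:1171--1176, 1980.

\bibitem{LM} J.~Liang and R.~D.~C. Monteiro.
A unified analysis of a class of proximal bundle methods for solving hybrid convex
composite optimization problems. \emph{Mathematics of Operations Research}, 49,
2024.

\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto.
Multi-stage stochastic optimization applied to energy planning.
\emph{Mathematical Programming}, 52:359--375, 1991.

\bibitem{ZS} S.~Zhang and X.~A. Sun.
Stochastic dual dynamic programming for multistage stochastic mixed-integer
nonlinear optimization. \emph{Mathematical Programming}, 196:935--985, 2022.

\end{thebibliography}

\section{Appendix}

For completeness, we prove the standard fact used in Remark~\ref{rem:basic}.

\begin{lemma}\label{lem:app}
Let $G\in\mathcal F(M,\mu)$, and let $H$ be convex and continuous on a nonempty
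convex compact set $X\subset\R^m$. Then $v(x)=\min_{u\in X}G(u,x)+H(u)$ is convex
and $M$-Lipschitz on $\R^n$, its subgradients have norm at most $M$, and $v$ is
nondecreasing in $H$.
\end{lemma}

\begin{proof}
Partial minimization over a convex set preserves convexity, and a finite-valued
infimum of $M$-Lipschitz functions is $M$-Lipschitz. If $s\in\partial v(x)$, then
$\|s\|^2\le v(x+s)-v(x)\le M\|s\|$. Increasing $H$ increases the objective at every
$u$, and so cannot decrease its minimum.
\end{proof}

\end{document}
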